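\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\dv}{div}

\title{A Sharp Growth Threshold for Correcting Convexity Bias\\ under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function evaluated at a sample mean overestimates, on average, its value at the true mean. We ask when a downward correction can lower the expected squared error at every value of the true mean. For Gaussian noise with known covariance, we prove that such a correction exists for every polynomially bounded convex function that grows at least like $|x|^p$ for some $p>5/3$. This holds in every dimension and for every sample size, and no smoothness is needed. The exponent is sharp in every dimension: under isotropic noise, every nonzero downward correction of $\|x\|_\infty^p$ with $1\le p\le5/3$ increases the error somewhere. Under the same noise, a power $|x|^p$, $p\ge1$, of the Euclidean norm on $\RR^d$ can be corrected exactly when $3p+d>6$. The general correction comes from a minimax argument. We give a closed form when $p>2$ and for the Euclidean powers.
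\end{abstract}

\section{Introduction}
This paper concerns the estimation of $F(x^*)$, where $F$ is a known convex function on $\RR^d$ and $x^*$ is seen only through noisy observations $x_1,\dots,x_n$ with mean $x^*$. Let $\bar x$ be their average. The naive estimate $F(\bar x)$ is biased upward, because
\[
\EE F(\bar x)\ge F(x^*)
\]
by Jensen's inequality. This suggests subtracting a nonnegative quantity $h(\bar x)$. The subtraction also changes the variance, however, and it can overshoot where $F$ is nearly linear. Since $x^*$ is unknown, a correction is safe only if it lowers the error for all $x^*$ at once, as the James--Stein estimator does for the mean itself~\cite{JS}.

Ma and Ying~\cite{MY} proposed to improve the naive estimate for general convex functions, using shifting and scaling corrections computed by bootstrap. They prove an improvement for large $n$, provided that $F$ has four derivatives and that these satisfy an inequality at the unknown point $x^*$. Etter and Ying~\cite{EY} studied a related shift for the inverse of a noisy matrix. Finite-sample comparisons are classical for particular functions, such as the squared norm~\cite{SA} and the larger of two means~\cite{BC}. For smooth one-parameter problems, Ghosh and Sinha~\cite{GS} characterized when the $n^{-2}$ term of the risk can be uniformly improved, and Tanaka~\cite{Ta} treated functions of the maximum likelihood estimator. Another line of work obtains rates of convergence for bias-corrected estimators~\cite{CL,JH,KZ,CK}. To our knowledge, no earlier result gives a uniform finite-sample improvement for a class of convex functions defined by growth alone.

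We show that growth is enough, and we find the exact amount needed. The following is an informal version of Theorems~\ref{thm:main} and~\ref{thm:sharp}.

\begin{theorem}[Informal main theorem]
Let the noise be Gaussian with known nonsingular covariance, and fix any $d$ and $n$. If $F$ is convex, polynomially bounded, and grows at least like $|x|^p$ with $p>5/3$, then there is a function $h\ge0$ such that
\[
\EE\big(F(\bar x)-h(\bar x)-F(x^*)\big)^2<\EE\big(F(\bar x)-F(x^*)\big)^2\qquad\text{for all }x^*\in\RR^d .
\]
For each $1\le p\le5/3$ there is a convex function growing like $|x|^p$ for which no such $h$ exists.
\end{theorem}

The first statement covers functions that are affine on arbitrarily large regions and whose curvature is carried entirely by kinks. Taylor expansion does not apply to these. We work instead with priors, in the tradition of Blyth~\cite{Bl}, Stein~\cite{St} and Brown~\cite{Br71,Br80}. The proof rests on a flux, quadratic in the prior, that is almost conserved across the level sets of $F$, and on a bound for the amount of curvature that this flux can meet.

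\section{Problem settings and methods}
\subsection{Problem settings}
Let $F:\RR^d\to\RR$ be convex and polynomially bounded, and let $x_1,\dots,x_n$ be i.i.d.\ from a Gaussian distribution $\mu$ with mean $x^*$. We write $|\cdot|$ for the Euclidean norm. A \textbf{shift} is a Borel function $h:\RR^d\to[0,\infty)$. It may depend on $F$, $n$ and the noise covariance, but not on $x^*$. Its \textbf{gain} is
\[
\cG_h(x^*)=\EE\big(F(\bar x)-F(x^*)\big)^2-\EE\big(F(\bar x)-h(\bar x)-F(x^*)\big)^2 .
\]
We call $F$ \textbf{correctable} if some shift that is not zero almost everywhere has $\cG_h(x^*)\ge0$ for all $x^*$.

\subsection{The max-min shifting method}
Suppose that $F$ attains its minimum. We choose the shift that maximizes a weighted worst-case gain:
\begin{equation}\label{eq:maxmin}
\max_{0\le h\le F-\min F}\ \inf_{x^*\in\RR^d}\ (1+|x^*|)^{d+1}\,\cG_h(x^*).
\end{equation}
This is a concave problem that involves no unknown quantity. The choice $h=0$ has value zero, and the question is whether the maximum is positive.

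\section{Theoretical results}
We make two assumptions.

\begin{assumption}\label{as:mu}
$\mu=N(x^*,\Sigma)$, where $\Sigma$ is known and positive definite.
\end{assumption}

\begin{assumption}\label{as:F}
$F$ is convex, and there are positive constants $c,C,p,q$ such that $c|x|^p-C\le F(x)\le C(1+|x|)^q$ for all $x$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mu} and~\ref{as:F} hold with $p>5/3$, and let $d,n\ge1$ be arbitrary. There are a shift $h\le F-\min F$ and a constant $c_0=c_0(F,\Sigma,n)>0$ such that
\[
\cG_h(x^*)\ge c_0(1+|x^*|)^{-d-1}\qquad\text{for all }x^*\in\RR^d .
\]
\end{theorem}

Thus the value of~\eqref{eq:maxmin} is positive. When $p>2$, an elementary argument gives an explicit shift (Remark~\ref{rm:explicit}). The difficulty lies in the range $5/3<p\le2$, which includes quadratic growth. The next theorem shows that the range cannot be enlarged, even to its endpoint.

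\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:mu} hold, let $1\le p\le5/3$, and let $d,n\ge1$. Then $F(x)=\|\Sigma^{-1/2}x\|_\infty^p$ is not correctable.
\end{theorem}

Below the threshold, the answer depends on the shape of the level sets and on the dimension.

\begin{theorem}\label{thm:radial}
Let Assumption~\ref{as:mu} hold with $\Sigma=I$, let $p\ge1$, and let $d,n\ge1$. Then $F(x)=|x|^p$ is correctable if and only if $3p+d>6$. When this holds and $p\le2$, the shift $h(x)=\varepsilon(K^2+|x|^2)^{(p-2)/2}$ has positive gain everywhere if $K$ is large and then $\varepsilon>0$ is small.
\end{theorem}

In particular, the Euclidean norm is correctable exactly when $d\ge4$. The negative results also cover corrections that use the whole sample and extra randomness.

\begin{corollary}\label{cor:boot}
Under Assumption~\ref{as:mu}, suppose that $F$ is not correctable. Let $\hat c$ be an integrable, possibly randomized statistic with $\EE[\hat c\mid\bar x]\le0$ that is not almost surely zero. Then $F(\bar x)+\hat c$ has strictly larger expected squared error than $F(\bar x)$ at some $x^*$. This applies to the bootstrap shifting method of~\cite{MY}, for every $n\ge2$ and any number of resamples.
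\end{corollary}

\begin{proof}
Since $\bar x$ is sufficient, $h(\bar x)=-\EE[\hat c\mid\bar x]$ is a shift. Adding $\hat c$ lowers the error by $\cG_h-\EE\operatorname{Var}(\hat c\mid\bar x)$. If this is never negative, then $h=0$ almost everywhere, and hence $\hat c=0$ almost surely. The bootstrap correction is $F(\bar x)$ minus the average of $F$ over the resampled means. Its conditional mean given the data is nonpositive by Jensen's inequality. It is not almost surely zero, since it equals $F(\bar x)-F(x_1)$ when every resampled point is $x_1$.
\end{proof}

\subsection{Proof sketch of Theorem~\ref{thm:main}}
This subsection is heuristic, and Section~\ref{sec:pf} contains the full proof. Take the covariance of $\bar x$ to be $I$. For smooth, slowly varying $F$ and $h$,
\[
\cG_h\approx h\Delta F+2\nabla F\cdot\nabla h-h^2 .
\]
Expressions of this kind underlie~\cite{GS,Br79}. For $d=1$, $F=|x|^p$ and $h=\varepsilon|x|^{p-2}$, the right side is $\varepsilon(p(3p-5)-\varepsilon)|x|^{2p-4}$. This suggests the exponent $5/3$, but the approximation fails at kinks.

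By duality, it is enough to show that no prior $\pi$ makes the best average gain small relative to the size of $\pi$. Let $\phi$ be the Gaussian density and let $m=\phi*\pi$. The kernel $(F(y)-F(\theta))\phi(y-\theta)$ is antisymmetric. Its integral against $\pi\otimes\pi$ over the pairs that straddle a level set of $F$ is therefore a flux, roughly $\int_{F=t}m^2|\nabla F|$. If the best average gain is small, this flux is almost independent of $t$. Then $m^2\lesssim R^{1-p}$ at distance $R$, and the integral of $m^2$ over a dyadic shell is $\lesssim R^{2-p}$. The flux lost in the shell is controlled by
\[
\int_{\text{shell}}m^3\lesssim R^{(5-3p)/2}.
\]
For $p>5/3$ these losses are summable. A finitely supported prior has no flux at infinity, so its flux must be small at every level. This leads to a contradiction.

The main obstacle is that the gain is an integral against Lebesgue measure, while the flux is an integral against the singular measure $\pi$. Comparing the two produces an error proportional to the curvature of $F$ met by the flux. Lemma~\ref{lm:key} bounds this curvature by an entropy estimate. The gradient field of a convex function spreads the flux wherever there is curvature, and a ball of radius $R$ leaves room for only $O(\log R)$ entropy.

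\section{Summary}
For Gaussian noise with known covariance, $5/3$ is the exact growth exponent above which every polynomially bounded convex function admits a uniformly beneficial downward correction. Kinks do not change the threshold, and neither do the dimension or the sample size.

The results have limits. For general $F$ with $5/3<p\le2$, we have no closed form for the shift and no effective bound on $c_0$. The negative results concern downward corrections and do not assert that the naive estimate is admissible. We do not treat unknown covariance or non-Gaussian noise.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf}
\subsection{Notations}
Since $F$ is coercive, it has a minimizer. After an affine change of variables and subtraction of a constant, $\bar x$ becomes $X\sim N(\theta,I)$ and $F(0)=\min F=0$. This changes only the constants in the assumptions and the conclusion. By lowering $p$, we may assume $5/3<p\le2$.

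We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, $\phi_t$ for the density of $N(0,tI)$, $\phi=\phi_1$, and $f_-=\max(-f,0)$. For a pair $(\theta,y)$ we always put $u=y-\theta$. Let $g(\theta)$ be the subgradient of $F$ of least norm, and let
\[
D(y,\theta)=F(y)-F(\theta)-g(\theta)\cdot u\ge0 .
\]
Convexity gives $|g(\theta)|\le C(1+|\theta|)^q$ and $|F(y)-F(\theta)|\le(|g(y)|+|g(\theta)|)|u|$. It also gives
\begin{equation}\label{eq:slope}
|g(\theta)|\ge F(\theta)/|\theta|\ge c|\theta|^{p-1}\qquad\text{for large }|\theta| .
\end{equation}

In this section a \emph{prior} is a nonzero positive measure $\pi$ with finite support. Define
\[
m=\phi*\pi,\qquad U(x)=\int\big(F(y)-F(x)\big)\phi(y-x)\,\pi(dy),\qquad \cR(\pi)=\int\frac{U_-^2}{m}\,dx .
\]
Expanding the square in the gain gives
\begin{equation}\label{eq:bayes}
\int\cG_h\,d\pi=-\int(2hU+h^2m)\,dx .
\end{equation}
The maximum over $0\le h\le F$ is $\cR(\pi)$. It is attained at $h=U_-/m$, which is at most $F$ because $F\ge0$. We also use
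\[
\omega(d\theta,dy)=\phi(u)\,\pi(d\theta)\pi(dy),\qquad \nu=m\pi,\qquad a(R)=\frac1R\int_{B_R}|g|\,d\nu .
\]
The measure $\omega$ is symmetric, and both its marginals are $\nu$. Finally, define the smooth function
\begin{equation}\label{eq:V}
\begin{split}
V_\theta(\xi)&=\int\big(F(y)-F(\theta)-g(\theta)\cdot\xi\big)\phi(u-\xi)\,\pi(dy)\\
&=U(\theta+\xi)+m(\theta+\xi)D(\theta+\xi,\theta),
\end{split}
\end{equation}
and let $W_R(\theta)=\sup_{|\xi|\le1/\log R}|\nabla V_\theta(\xi)|$.

Constants, and the meaning of ``large $R$'', never depend on $\pi$. We write $A\la B$ if, for every $\varepsilon>0$, we have $A\le C_\varepsilon R^\varepsilon B$ for large $R$. A term is \emph{negligible} if it is $O(R^{-M})$ for every $M$.

All priors in the estimates below satisfy $m\le1$. Since $\pi(B(x,1))\le Cm(x)$, both $\pi$ and $\nu$ then give bounded mass to unit balls. As $F$ and $g$ grow polynomially, the part $|u|>\log R$ is negligible in our integrals over pairs with one point in $B_{2R}$.

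\subsection{Main proof}
Put $\gamma=(3p-5)/8$ and $\tau=\gamma/(3d+1)$, and define
\[
\|\pi\|^2=\max\Big\{\sup_{R\ge1}R^{-\tau}a(R),\ \sup_x\,(1+|x|)^{p-1-\tau}m(x)^2\Big\}\in(0,\infty).
\]
Both $\|\pi\|$ and $\cR(\pi)$ are homogeneous of degree one, and $m\le\|\pi\|$. We will prove that
\begin{equation}\label{eq:goal}
\|\pi\|\le C\,\cR(\pi)\qquad\text{for all priors }\pi .
\end{equation}
In the next three steps we assume $\|\pi\|=1$ and $\cR(\pi)\le1$.

\subsubsection{Estimate of $\int mU_-\,dx$}
Let $A_R=B_R\setminus B_{R/2}$ with $R$ large. By~\eqref{eq:slope} and $a(2R)\le(2R)^\tau$, we have $\nu(B_{2R}\setminus B_{R/4})\le CR^{2-p+\tau}$. Lemma~\ref{lm:m2} then gives $\int_{A_R}m^2\le CR^{2-p+\tau}$. Also $m\le CR^{(1-p+\tau)/2}$ on $A_R$. By the Cauchy--Schwarz inequality,
\[
\int_{A_R}mU_-\le\cR(\pi)^{1/2}\Big(\int_{A_R}m^3\Big)^{1/2}\le CR^{(5-3p+3\tau)/4}\le CR^{-\gamma}.
\]
On a fixed ball the same inequality gives a constant bound. Summing over dyadic shells, we get
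\begin{equation}\label{eq:mU}
\int_{|x|\ge R}mU_-\,dx\le C(1+R)^{-\gamma}\qquad\text{for all }R\ge0 .
\end{equation}
Hence Lemma~\ref{lm:key} applies, and it gives
\begin{equation}\label{eq:W}
\int_{B_R}W_R\,d\pi\la1+a(2R).
\end{equation}
In particular, the left side is at most $CR^{2\tau}$ for large $R$.

\subsubsection{Estimate of the flux}
Let $r=R^{-3\tau}$, which is less than $1/\log R$ for large $R$. For $|\xi|\le r$, \eqref{eq:V} gives
\[
U(\theta)=V_\theta(0)\ge V_\theta(\xi)-rW_R(\theta)\ge-U_-(\theta+\xi)-rW_R(\theta).
\]
Average over $\xi\in B_r$, integrate over $A_R$, and use $\pi(B(x,r))\le Cm(x)$. This yields
\[
\int_{A_R}U_-\,d\pi\le Cr^{-d}\int_{|x|\ge R/4}mU_-\,dx+CrR^{2\tau}\le CR^{3d\tau-\gamma}+CR^{-\tau}\le CR^{-\tau}.
\]
On a fixed ball we use $U_-\le F$. Therefore
\begin{equation}\label{eq:Upi}
\int_{|\theta|\ge R}U_-\,d\pi\le C(1+R)^{-\tau}\qquad\text{for all }R\ge0 .
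\end{equation}
Define the flux through level $t$ by
\[
Q(t)=\iint_{F(\theta)\le t<F(y)}\big(F(y)-F(\theta)\big)\,d\omega\ge0 .
\]
In $\int_{F>t}U\,d\pi$, the pairs with both values above $t$ cancel by antisymmetry. Thus
\begin{equation}\label{eq:Q}
Q(t)=-\int_{F>t}U\,d\pi\le\int U_-\,d\pi\le C\qquad\text{for all }t .
\end{equation}

\subsubsection{Estimate of $a$ and $m$ at infinity}
We claim that every ball $E\subset B_R$ of radius $\ell\ge1$ satisfies
\begin{equation}\label{eq:ball}
\int_E|g|\,d\nu\la\ell+\int_{B_R}W_R\,d\pi .
\end{equation}
By~\eqref{eq:slope}, the points with $|g|<1$ lie in a fixed ball and contribute $O(1)$. Differentiating~\eqref{eq:V} at $\xi=0$ gives
\begin{equation}\label{eq:gm}
|g(\theta)|m(\theta)\le W_R(\theta)+\int|F(y)-F(\theta)|\,|u|\,\phi(u)\,\pi(dy).
\end{equation}
For $\theta\in E$ with $|g(\theta)|\ge1$, call the pair $(\theta,y)$ \emph{steep} if $|F(y)-F(\theta)|>|g(\theta)|/(2\log R)$. The pairs with $|u|\le\log R$ that are not steep contribute at most half the left side of~\eqref{eq:gm}. Hence
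\[
\int_E|g|\,d\nu\le C+2\int_{B_R}W_R\,d\pi+2\log R\iint_{\text{steep}}|F(y)-F(\theta)|\,d\omega .
\]

Let $\tilde F=1+F-\min_EF$. For $\theta\in E$, convexity gives $2\ell|g(\theta)|\ge\tilde F(\theta)-1$. If also $|g(\theta)|\ge1$, then $3\ell|g(\theta)|\ge\tilde F(\theta)$. A steep pair therefore satisfies
\[
|\tilde F(y)-\tilde F(\theta)|>\delta\tilde F(\theta),\qquad\delta=1/(6\ell\log R).
\]
So one of the numbers $(1+\delta/3)^i$, $i\in\mathbb Z$, in $[1/2,CR^q]$ lies strictly between $\tilde F(\theta)$ and $\tilde F(y)$. There are $O(\ell\log^2R)$ such numbers. The pairs that straddle a given level $t$ of $F$ contribute at most $2Q(t)\le C$ to the last integral. This proves~\eqref{eq:ball}.

Taking $E=B_R$ gives $a(R)\la1+R^{2\tau-1}\la1$. Then~\eqref{eq:W} improves to $\int_{B_R}W_R\,d\pi\la1$. Next take $E=B(x,1)$ with $R/8\le|x|\le R/2$. By~\eqref{eq:slope} and~\eqref{eq:ball}, $\nu(E)\la R^{1-p}$. Lemma~\ref{lm:m2} now gives $m(x)^2\la R^{1-p}$ for $|x|=R/4$.

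Both bounds improve on $\|\pi\|\le1$ by almost a factor $R^\tau$. So there is $R_1$, independent of $\pi$, such that the two suprema defining $\|\pi\|^2$ are at most $1/2$ when restricted to $R\ge R_1$ and $|x|\ge R_1$. Since $\|\pi\|=1$, either $\int_{B_{R_1}}|g|m\,d\pi\ge1$, or the second supremum equals $1$ on $B_{R_1}$. In both cases
\begin{equation}\label{eq:tight}
\max_{B_{R_1}}m\ge c>0 .
\end{equation}

\subsubsection{Putting together}
Suppose that~\eqref{eq:goal} fails. Then there are priors $\pi_k$ with $\|\pi_k\|=1$ and $\cR(\pi_k)\to0$. They give uniformly bounded mass to unit balls. Along a subsequence they converge vaguely to a measure $\pi$, and $m_k\to m$ and $U_k\to U$ locally uniformly. By~\eqref{eq:tight}, $\pi\ne0$. Since $m_k\le1$, we have $\int(U_k)_-^2\le\cR(\pi_k)\to0$. Hence $U\ge0$ everywhere.

It follows that $(U_k)_-\to0$ locally uniformly. With~\eqref{eq:Upi} this gives $\int(U_k)_-\,d\pi_k\to0$, so $Q_k(t)\to0$ for every $t$ by~\eqref{eq:Q}. By lower semicontinuity,
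\[
\iint_{F(\theta)<t<F(y)}\big(F(y)-F(\theta)\big)\phi(u)\,\pi(d\theta)\pi(dy)=0\qquad\text{for all }t .
\]
Thus $F$ equals a constant $t_0$ on the support of $\pi$, and $U=(t_0-F)m$. This is negative for large $|x|$, a contradiction. So~\eqref{eq:goal} holds.

Let $w(\theta)=c_0(1+|\theta|)^{-d-1}$. Covering $\RR^d$ by unit balls shows that $\int w\,d\pi\le Cc_0\|\pi\|$. For small $c_0$, \eqref{eq:bayes} and~\eqref{eq:goal} therefore give
\[
\inf_\pi\ \max_{0\le h\le F}\int(\cG_h-w)\,d\pi\ge0,
\]
where $\pi$ ranges over the finitely supported probability measures.

Fan's minimax theorem~\cite{Fan} allows the infimum and the maximum to be exchanged for a function that is convex in one variable, on a convex set, and concave and upper semicontinuous in the other, on a compact convex set. Here $\{0\le h\le F\}$ is convex and weakly compact in $L^2(\phi\,dx)$. On this set $h\mapsto\cG_h(\theta)$ is concave, and it is norm continuous by dominated convergence. It is therefore weakly upper semicontinuous. So a single $h$ satisfies $\int(\cG_h-w)\,d\pi\ge0$ for all $\pi$. Taking point masses completes the proof.\qed

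\begin{remark}\label{rm:explicit}
Suppose that Assumption~\ref{as:F} holds with $p>2$, and keep the normalization $F(0)=\min F=0$. Let $k(t)=2-(1+t)^{2/p-1}$ and $h=\varepsilon k(F)$. Since $1\le k\le2$, Jensen's inequality gives $\cG_h\ge2\varepsilon J-4\varepsilon^2$, where
\[
J(\theta)=\EE\big[\big(k(F(X))-k(F(\theta))\big)\big(F(X)-F(\theta)\big)\big].
\]
The integrand is nonnegative, and $J$ is continuous and positive. For large $|\theta|$, \eqref{eq:slope} shows that $F(X)\ge F(\theta)(1+1/|\theta|)$ with probability bounded below. Hence $J(\theta)\ge cF(\theta)^{2/p}|\theta|^{-2}\ge c'$. For small $\varepsilon$, this explicit shift has gain at least a positive constant everywhere.
\end{remark}

\subsection{Lemmas}
The first lemma compares $m^2$ with $\nu$.

\begin{lemma}\label{lm:m2}
Every prior satisfies $m(x)^2\le C\int e^{-|x-\theta|^2/8}\,\nu(d\theta)$.
\end{lemma}

\begin{proof}
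Tile $\RR^d$ by unit cubes $I$ with centers $z_I$. We have $m\ge c\pi(I)$ on $I$, so $\pi(I)^2\le C\nu(I)$. Also $m(x)\le C\sum_Ie^{-|x-z_I|^2/4}\pi(I)$. By the Cauchy--Schwarz inequality, $m(x)^2\le C\sum_Ie^{-|x-z_I|^2/4}\nu(I)$, which implies the claim.
\end{proof}

In the next three lemmas we assume that, for a fixed constant $C_1$,
\begin{equation}\label{eq:hyp}
m\le1\qquad\text{and}\qquad\int mU_-\,dx\le C_1 .
\end{equation}
For large $R$ we write
\[
b=1+a(2R),\qquad\Gamma(s)=\iint_{B_{sR}\times B_{sR}}|g(y)-g(\theta)|\,d\omega .
\]
The quantity $\Gamma$ measures the curvature met by $\omega$. Let $D_r(\theta)$ be the average of $D(\theta+\xi,\theta)$ over $\xi\in B_r$. We fix $1\le s<s'\le2$, put $s''=(s+s')/2$, and allow constants to depend on these numbers. A \emph{cutoff} is a smooth function $0\le\zeta\le1$ with $|\nabla\zeta|\le C/R$.

\begin{lemma}\label{lm:avg}
Assume~\eqref{eq:hyp}. For each integer $k\ge0$, uniformly in $1/R\le r\le1/\log R$,
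\[
r^k\int_{B_{sR}}\sup_{B_r}|\nabla^kV_\theta|\,\pi(d\theta)+\int_{B_{sR}}D_r\,d\nu\la r^{-d}b+r^2\Gamma(s').
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a cutoff equal to $1$ on $B_{sR}$ and supported in $B_{s''R}$. Let $\xi\sim N(0,r^2I)$. Then
\[
\EE\phi(u-\xi)=\phi_{1+r^2}(u),\qquad\EE[\xi\phi(u-\xi)]=\frac{r^2}{1+r^2}\,u\,\phi_{1+r^2}(u).
\]
Symmetrizing in $(\theta,y)$ gives
\begin{multline*}
\int\zeta(\theta)\,\EE V_\theta(\xi)\,\pi(d\theta)=\frac12\iint\Big[\big(F(y)-F(\theta)\big)\big(\zeta(\theta)-\zeta(y)\big)\\
+\frac{r^2}{1+r^2}\big(\zeta(y)g(y)-\zeta(\theta)g(\theta)\big)\cdot u\Big]\phi_{1+r^2}(u)\,\pi(d\theta)\pi(dy).
\end{multline*}
For $|u|\le\log R$ we have $\phi_{1+r^2}(u)\le2\phi(u)$, and the bracket vanishes unless both points lie in $B_{s'R}$. The bracket is at most
\[
CR^{-1}|u|^2\big(|g(y)|+|g(\theta)|\big)+r^2|u|\,|g(y)-g(\theta)| .
\]
Hence the integral is $\la b+r^2\Gamma(s')$.

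By~\eqref{eq:V} and $D\ge0$,
\[
|V_\theta(\xi)|+m(\theta+\xi)D(\theta+\xi,\theta)\le2V_\theta(\xi)+3U_-(\theta+\xi).
\]
Since $\phi_{r^2}\le r^{-d}\phi$, we have $\int\EE U_-(\theta+\xi)\,\pi(d\theta)\le C_1r^{-d}$. The uniform density on $B_r$ is at most $C\phi_{r^2}$. Therefore
\begin{equation}\label{eq:L1}
\int_{B_{sR}}r^{-d}\int_{B_r}\big(|V_\theta(\xi)|+m(\theta+\xi)D(\theta+\xi,\theta)\big)\,d\xi\,\pi(d\theta)\la r^{-d}b+r^2\Gamma(s').
\end{equation}
For $|u|\le\log R$ and $|\xi|\le r$ we have $\phi(u)\le C\phi(u-\xi)$. So $m(\theta)\le Cm(\theta+\xi)$ up to a negligible term, and the bound on $\int D_r\,d\nu$ follows.

For the derivatives we use the interpolation inequality
\[
\sup_{B_1}|\nabla^kf|\le C_N\big(\delta^{-k-d}\|f\|_{L^1(B_1)}+\delta^{N-k}\|f\|_{C^N(B_1)}\big),\qquad0<\delta\le1,\ N>k .
\]
It follows from Taylor's formula on balls of radius $\delta$ and the equivalence of norms on polynomials of degree less than $N$. Apply it to $f=V_\theta(r\,\cdot)$, for which $\|f\|_{C^N(B_1)}\le C_NR^q$. Take $\delta=R^{-\varepsilon}$, and take $N$ so large that $R^{d+q}\delta^{N-k}\le1$. Integrating in $\theta$ and using~\eqref{eq:L1} gives the claim, because $\varepsilon$ is arbitrary.
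\end{proof}

The next lemma says that the vector measure $g\nu$ is almost divergence free at large scales. For $0<\eta\le1/4$, put $L=R^\eta$ and $G=\phi_{L^2}$. Constants may depend on $\eta$.

\begin{lemma}\label{lm:div}
Assume~\eqref{eq:hyp}. Let $\psi$ be supported in $B_{sR}$ with $\sup|\psi|\la1$, and let $\chi=G*\psi$. Then
\begin{equation}\label{eq:div1}
\Big|\int g\cdot\nabla\chi\,d\nu\Big|\la L^{2d+1}b+L^{-1}\Gamma(s').
\end{equation}
If $\psi$ is also smooth with $\sup|\nabla\psi|\la1$, then
\begin{equation}\label{eq:div2}
\Big|\int g\cdot\nabla\chi\,d\nu\Big|\la L^{2d+1}b+L^{-3}\Gamma(s')+L^{-2}\iint G(z-\theta)\,|g(\theta)\cdot\nabla\psi(z)|\,\nu(d\theta)\,dz .
\end{equation}
\end{lemma}

\begin{proof}
For a smooth function $f(\theta,y)$, define
\[
S_\theta[f]=\int\big[\big(F(y)-F(\theta)\big)f-g(\theta)\cdot\nabla_yf\big]\phi(u)\,\pi(dy).
\]
If $f$ is symmetric, antisymmetry removes the first term after integration:
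\begin{equation}\label{eq:sym}
\int S_\theta[f]\,\pi(d\theta)=-\iint g(\theta)\cdot\nabla_yf\,d\omega .
\end{equation}
By~\eqref{eq:V}, $S_\theta[e^{\xi\cdot u}]=e^{|\xi|^2/2}V_\theta(\xi)$. So for a multi-index $\alpha$, the number $S_\theta[u^\alpha]$ is a fixed linear combination of derivatives of $V_\theta$ at $0$ of order at most $|\alpha|$. Apply Lemma~\ref{lm:avg} on $B_{s''R}$, with $r=L^{-2}$ if $|\alpha|\le1$ and $r=1/\log R$ otherwise. This gives
\begin{equation}\label{eq:mono}
L^{-|\alpha|}\int_{B_{s''R}}|S_\theta[u^\alpha]|\,\pi(d\theta)\la L^{2d+1}b+
\begin{cases}L^{-2}\Gamma(s'),&|\alpha|=2,\\ L^{-3}\Gamma(s'),&|\alpha|\ne2.\end{cases}
\end{equation}

We use the two symmetric functions
\[
f_1=\chi(\theta)+\chi(y),\qquad f_2=f_1-\tfrac12\,u\cdot\big(\nabla\chi(y)-\nabla\chi(\theta)\big).
\]
If $\theta\notin B_{s''R}$, then $\theta$ is at distance at least $c|\theta|$ from the support of $\psi$. Either the same holds for $y$, or $|u|\ge c|\theta|$. Since $L\le R^{1/4}$, Gaussian decay makes the total contribution of these $\theta$ negligible in the integrals involving $\chi$.

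For $\theta\in B_{s''R}$, expand $f_i$ in powers of $u$ up to degree $N-1$. Since $|\nabla^k\chi|\la L^{-k}$, the coefficient of $u^\alpha$ is $\la L^{-|\alpha|}$. The remainder contributes $\la R^{d+q}L^{-N}$ to the left side of~\eqref{eq:sym}, which is bounded for large $N$. The expansion of $f_2$ has no terms of degree two. Thus~\eqref{eq:sym} and~\eqref{eq:mono} give
\begin{equation}\label{eq:fi}
\Big|\iint g(\theta)\cdot\nabla_yf_i\,d\omega\Big|\la L^{2d+1}b+L^{-1-i}\,\Gamma(s'),\qquad i=1,2 .
\end{equation}

We have $\nabla_yf_1=\nabla\chi(y)$. Replacing $g(\theta)$ by $g(y)$ in~\eqref{eq:fi} costs $\la L^{-1}\Gamma(s')$ and a negligible term. This proves~\eqref{eq:div1}.

For~\eqref{eq:div2}, fix $\theta$ and let $\varphi=g(\theta)\cdot\nabla\chi=G*(g(\theta)\cdot\nabla\psi)$. Then
\[
g(\theta)\cdot\nabla_yf_2=\varphi(\theta)+\tfrac12\big[\varphi(y)-\varphi(\theta)-\nabla\varphi(y)\cdot u\big].
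\]
The first term integrates to $\int g\cdot\nabla\chi\,d\nu$. The bracket has absolute value at most $|u|^2\sup_{[\theta,y]}|\nabla^2\varphi|$. For $|x-\theta|\le\log R$ and $|z-\theta|\le L\log R$, we have $|\nabla^2G(x-z)|\la L^{-2}G(z-\theta)$. Larger values of $|u|$ or $|z-\theta|$ contribute negligibly. So the bracket gives the last term of~\eqref{eq:div2}.
\end{proof}

The last lemma is the key estimate. We mollify $g\nu$ and test its divergence against the logarithm of the mollified density. This device is borrowed from the theory of transport equations~\cite{DL}.

\begin{lemma}\label{lm:key}
Assume~\eqref{eq:hyp}. Then $\Gamma(3/2)\la b$ and $\int_{B_R}W_R\,d\pi\la b$.
\end{lemma}

\begin{proof}
Fix $3/2\le s_0<s_1<s<s'\le2$, and write $\Gamma'=\Gamma(s')$. Let $\zeta$ be a cutoff equal to $1$ on $B_{s_1R}$ and supported in $B_{sR}$. Let $\tilde\nu=\nu+R^{-d-q}\,d\theta$. The added measure contributes $\la1$ to the integrals of $D_r$ in Lemma~\ref{lm:avg} and of $g\cdot\nabla\chi$ in Lemma~\ref{lm:div}. Those bounds therefore hold for $\tilde\nu$ as well. Define
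\[
\rho=G*\tilde\nu,\qquad j=G*(g\tilde\nu),\qquad v=j/\rho .
\]
Let $\langle\cdot\rangle_z$ denote expectation with $\theta,\theta'$ drawn independently from $G(z-\theta)\tilde\nu(d\theta)/\rho(z)$. Then $v(z)=\langle g\rangle_z$, and differentiation gives
\begin{equation}\label{eq:divv}
L^2\dv v(z)=\langle g(\theta)\cdot\theta\rangle_z-\langle g\rangle_z\cdot\langle\theta\rangle_z=\langle D(\theta,\theta')\rangle_z\ge0 .
\end{equation}
We have $R^{-d-q}\le\rho\le C$. Splitting the integrals at $|z-\theta|=L\log R$ shows that
\begin{equation}\label{eq:rho}
|\log\rho|\la1,\qquad|\nabla\log\rho|\la L^{-1},\qquad\int|\nabla\zeta|\,\rho\,\langle|g|\rangle_z\,dz\le Cb .
\end{equation}
Put
\[
H=\int\zeta\rho\dv v\,dz\ge0,\qquad\Omega=\int\zeta\rho\,\langle|g-v(z)|\rangle_z\,dz .
\]

\emph{Estimate of $H$.} We have $\int g\cdot\nabla(G*\psi)\,d\tilde\nu=-\int\psi\dv j$. Taking $\psi$ to be the sign of $\dv j$ on $B_{sR}$ in~\eqref{eq:div1} gives
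\begin{equation}\label{eq:divj}
\int_{B_{sR}}|\dv j|\la L^{2d+1}b+L^{-1}\Gamma' .
\end{equation}
Now take $\psi=\zeta\log\rho$. Integration by parts gives
\[
H=\int(\log\rho-1)\,j\cdot\nabla\zeta-\int j\cdot\nabla\psi .
\]
The first term is $\la b$ by~\eqref{eq:rho}. We bound the second by~\eqref{eq:div2}. For the last term there, write $g=v+(g-v)$ and $v\cdot\nabla\rho=\dv j-\rho\dv v$. This gives
\[
\rho\langle|g\cdot\nabla\psi(z)|\rangle_z\le|\log\rho|\,|\nabla\zeta|\,\rho\langle|g|\rangle_z+\zeta|\dv j|+\zeta\rho\dv v+\zeta\rho\,\langle|g-v|\rangle_z\,|\nabla\log\rho| .
\]
By~\eqref{eq:rho} and~\eqref{eq:divj}, the integral of the right side is $\la L^{2d+1}b+L^{-1}\Gamma'+H+L^{-1}\Omega$. It enters~\eqref{eq:div2} with the factor $L^{-2}$, so the term in $H$ can be absorbed for large $R$. We obtain
\begin{equation}\label{eq:H}
H\la L^{2d+1}b+L^{-3}(\Gamma'+\Omega).
\end{equation}

\emph{Estimate of $\Omega$.} For all $\theta,\theta',\xi$,
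\[
0\le D(\theta+\xi,\theta')=D(\theta+\xi,\theta)+D(\theta,\theta')+\big(g(\theta)-g(\theta')\big)\cdot\xi .
\]
So the positive part of $(g(\theta')-g(\theta))\cdot\xi$ is at most $D(\theta+\xi,\theta)+D(\theta,\theta')$. Averaging over $\xi\in B_r$ gives
\[
cr\,|g(\theta)-g(\theta')|\le D_r(\theta)+D(\theta,\theta').
\]
Since $\langle|g-v(z)|\rangle_z\le\langle|g(\theta)-g(\theta')|\rangle_z$, \eqref{eq:divv} and Lemma~\ref{lm:avg} yield
\[
cr\,\Omega\le L^2H+\int(G*\zeta)D_r\,d\tilde\nu\la L^2H+r^{-d}b+r^2\Gamma' .
\]
Here we used that $G*\zeta\le1$ and that the part outside $B_{s''R}$ is negligible. Take $r=L^{-1/2}$ and insert~\eqref{eq:H}. Then $\Omega\la L^{2d+4}b+L^{-1/2}(\Gamma'+\Omega)$. Absorbing the last term, we get
\begin{equation}\label{eq:Omega}
\Omega\la L^{2d+4}b+L^{-1/2}\Gamma' .
\end{equation}

\emph{Estimate of $\Gamma$.} Let $\theta,y\in B_{s_0R}$ with $|u|\le L$. For $z\in B(\theta,L)$ we have $\zeta(z)=1$, and both $G(z-\theta)$ and $G(z-y)$ are at least $cL^{-d}$. By the triangle inequality,
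\[
|g(y)-g(\theta)|\le C\int\zeta(z)\big[G(z-\theta)|g(\theta)-v(z)|+G(z-y)|g(y)-v(z)|\big]\,dz .
\]
Integrating against $\omega$ gives $\Gamma(s_0)\le C\Omega$ up to a negligible term. With~\eqref{eq:Omega}, this shows that
\[
\Gamma(s_0)\la L^{2d+4}b+L^{-1/2}\,\Gamma(s')\qquad\text{for any fixed }3/2\le s_0<s'\le2 .
\]
Apply this along $N=\lceil2/\eta\rceil$ equal steps from $3/2$ to $2$. Since $\Gamma(2)\le4Rb$ and $L^{-N/2}\le1/R$, we get $\Gamma(3/2)\la R^{(2d+4)\eta}b$. As $\eta$ can be arbitrarily small, $\Gamma(3/2)\la b$. The second claim follows from Lemma~\ref{lm:avg} with $s=1$, $s'=3/2$, $k=1$ and $r=1/\log R$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:radial}}
\subsection{Additional notations}
The functions in both theorems are homogeneous, so we may assume that $X\sim N(\theta,I)$ and that $F$ is $\|x\|_\infty^p$ or $|x|^p$. Priors may now be any finite measures with all moments finite, and $m$, $U$, $\cR$ are defined as before.

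Suppose that $\cG_h\ge0$ everywhere. Then $\EE h(X)^2\le4\EE(F(X)-F(\theta))^2$, which grows polynomially in $\theta$. So~\eqref{eq:bayes} holds by Fubini's theorem. If $U\ge0$ on a set $E$, it gives
\begin{equation}\label{eq:blyth}
\int_Eh^2m\,dx\le\cR(\pi).
\end{equation}
On $\RR^k$, for $0\le\varepsilon\le1$, define
\[
w_\varepsilon(x)=|x|^{-(p+k-2)/2}\exp\big(-|x|^{-1}-\varepsilon\log^2|x|\big).
\]
For $\varepsilon>0$ and $T\ge1$, let $\pi^k_{T,\varepsilon}$ be the prior with density $w_\varepsilon\mathbf 1_{|x|\ge T}\le1$.

\subsection{Main proof}
\subsubsection{The maximum norm}
Suppose that $\cG_h\ge0$ everywhere and that $h$ is not zero almost everywhere. Write $x=(x^1,x')$. There are $\delta>0$ and a bounded set $E\subset\{|x^1|\ge\delta\}$ with $\int_Eh^2>0$. Place the prior $\pi^1_{T,\varepsilon}$ on the first coordinate axis, with $T$ large. We split $\cR$ into three regions.

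On $\{\|x\|_\infty\le T\}$, which contains $E$, we have $U\ge0$. On $\{|x^1|\ge\|x'\|_\infty\}$, the functions $U$ and $m$ equal $\phi(x')$ times their one-dimensional versions. Since $3p+1\le6$, Lemma~\ref{lm:prior} bounds the contribution of this region by $C\sqrt\varepsilon$. On the remaining region, $\|x'\|_\infty>\max(T,|x^1|)$ and $U_-^2/m\le F^2m\le\|x'\|_\infty^{2p}\phi(x')$. This region contributes at most $CT^{2p}e^{-T^2/2}$.

Let $\varepsilon\to0$ in~\eqref{eq:blyth}. The functions $m$ increase to a limit $m_0$, and
\[
\int_Eh^2m_0\,dx\le CT^{2p}e^{-T^2/2}.
\]
The prior mass at distances between $T$ and $T+1/T$ gives $m_0\ge cT^{-2}e^{-(T-\delta)^2/2}$ on $E$. Hence $e^{\delta T}\le CT^{2p+2}$ for all large $T$, which is false. This proves Theorem~\ref{thm:sharp}.\qed

\subsubsection{The Euclidean norm}
Let $3p+d\le6$, and suppose that $\cG_h\ge0$ everywhere. Apply~\eqref{eq:blyth} to $\pi^d_{T,\varepsilon}$ and $E=B_T$. Lemma~\ref{lm:prior} gives $\int_{B_T}h^2m\le C\sqrt\varepsilon$. Since $m$ increases as $\varepsilon\to0$, we get $h=0$ almost everywhere on $B_T$. This holds for all large $T$, so $F$ is not correctable.

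Now let $3p+d>6$. The case $p>2$ follows from Theorem~\ref{thm:main}. For $p\le2$, put $w(x)=(K^2+|x|^2)^{(p-2)/2}$ with $K\ge1$, and let
\[
\Lambda(\theta)=\EE\big[w(X)\big(F(X)-F(\theta)\big)\big].
\]
We have $w(\theta+u)\le e^{|u|/K}w(\theta)$ for all $\theta,u$, and $x\cdot\nabla\log w\ge p-2$. Lemma~\ref{lm:taylor} applies uniformly in $K$, and the part $|u|>|\theta|/2$ is exponentially small relative to $w(\theta)$. So there is $R_2$, independent of $K$, such that
\[
\Lambda(\theta)\ge\tfrac p4(3p+d-6)\,|\theta|^{p-2}w(\theta)\ge c\,w(\theta)^2\qquad\text{for }|\theta|\ge R_2 .
\]
On $B_{R_2}$ we have $\Lambda(\theta)/w(\theta)=\EE F(X)-F(\theta)+O(1/K)$. The bias $\EE F(X)-F(\theta)$ is continuous and positive. Thus, for large $K$, there is $c>0$ with $\Lambda\ge cw^2$ everywhere. Since $\EE w(X)^2\le Cw(\theta)^2$, we obtain $\cG_{\varepsilon w}\ge(2c\varepsilon-C\varepsilon^2)w^2>0$ for small $\varepsilon$. This proves Theorem~\ref{thm:radial}.\qed

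\subsection{Lemmas}
\begin{lemma}\label{lm:taylor}
Let $w>0$ be smooth on $\{x\in\RR^k:|x|\ge2\}$, with $|\nabla^iw|\le C_2w\,(\log|x|/|x|)^i$ there for $1\le i\le4$. For large $|x|$,
\begin{multline*}
\int_{|u|\le|x|/2}\big(|x+u|^p-|x|^p\big)w(x+u)\phi(u)\,du\\
=p|x|^{p-2}w(x)\Big[\frac{p+k-2}2+x\cdot\nabla\log w(x)+O\Big(\frac{\log^4|x|}{|x|^2}\Big)\Big],
\end{multline*}
with constants depending only on $p$, $k$ and $C_2$.
\end{lemma}

\begin{proof}
Expand $(|x+u|^p-|x|^p)w(x+u)$ to third order in $u$. The odd terms integrate to zero. The quadratic term gives $\frac12w\Delta|x|^p+\nabla w\cdot\nabla|x|^p$, up to a factor $1+O(e^{-c|x|^2})$. This is the main term. For large $|x|$ and $|u|\le|x|/2$ we have $w(x+u)\le e^{|u|}w(x)$. By the product rule, the fourth derivatives are at most $C(1+|u|)e^{|u|}w(x)|x|^{p-4}\log^4|x|$, which gives the error term.
\end{proof}

\begin{lemma}\label{lm:prior}
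Let $F=|x|^p$ on $\RR^k$, with $p\ge1$ and $3p+k\le6$. For all large $T$ and all $0<\varepsilon\le1$, we have $\cR(\pi^k_{T,\varepsilon})\le C\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
We have $U\ge0$ on $B_T$, so let $|x|\ge T$. In the integral defining $U(x)$, the part $|y-x|>|x|/2$ is at least $-Ce^{-c|x|^2}$. Extending the remaining part to the points $|y|<T$ adds only negative terms. Lemma~\ref{lm:taylor} applies to $w_\varepsilon$ uniformly in $\varepsilon$. For large $T$ it gives
\[
U(x)\ge p|x|^{p-2}w_\varepsilon(x)\Big[\frac1{|x|}-2\varepsilon\log|x|-\frac{C\log^4|x|}{|x|^2}\Big]\ge-2p\,\varepsilon\,|x|^{p-2}w_\varepsilon(x)\log|x| .
\]
At least half of $B(x,1)$ lies in the support of the prior, so $m(x)\ge cw_\varepsilon(x)$. In polar coordinates, using $(3p+k-8)/2\le-1$, we get
\[
\cR\le C\varepsilon^2\int_T^\infty r^{(3p+k-8)/2}\,e^{-\varepsilon\log^2r}\log^2r\,dr\le C\varepsilon^2\int_0^\infty t^2e^{-\varepsilon t^2}\,dt\le C\sqrt\varepsilon .\qedhere
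\]
\end{proof}

\end{document}
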